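# Re-entrant and Flickering Recovery in Sparse Noise Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reconstruction of a sparse signal in sparse noise by ℓ₁ optimization is studied as Gaussian measurements arrive one at a time. It is shown that further measurements can destroy a perfect reconstruction, and that this happens on two scales. On the scale of the signal length, there may be three critical compression ratios, at which recovery is gained, lost and regained. The parameters for which this occurs are determined exactly, and for very sparse signals they include the optimally tuned algorithm. On the scale of single measurements, the sequence of successes and failures at a threshold converges to the crossing pattern of an explicit random walk. This persists when the regularization parameter is chosen by an oracle.

## I. Introduction

Linear measurements with a few gross errors arise in imaging, sensor networks and face recognition [2], [3]. When the signal is sparse as well, it can often be reconstructed without any error. In the setup of Vehkaperä, Kabashima and Chatterjee [1], the observation is

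$$y=Ax^0+w, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is Gaussian and both $x^0$ and $w$ are sparse. The estimate is

$$\hat x=\arg\min_x\ \{\|y-Ax\|_1+\lambda\|x\|_1\}. \tag{2}$$

Using the replica method, they obtained equations for a critical value of $\alpha=M/N$ that separates perfect from imperfect reconstruction.

Rigorous results have followed. Foygel and Mackey [3] and Zhang, Liu and Lei [4] located the transition of the constrained version of (2). Thrampoulidis, Abbasi and Hassibi [6] computed the error of regularized M-estimators. Sun, Cui and Liu [5] located the transition of the penalized program, in a normalization that corresponds to $\lambda\propto\sqrt\alpha$. These results treat one value of $M$ at a time, and the sharpest resolve the transition to order $\sqrt N$ measurements.

Without noise, one value of $M$ at a time is enough. An extra equation cannot spoil an exact ℓ₁ solution, so recovery switches on once. This underlies sequential sampling [9], and the switching time is well understood [7], [8]. In (2), however, the extra measurement may be corrupted. This raises two questions:

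1. Is the critical ratio of [1] unique, or can a large number of further measurements turn perfect reconstruction into failure?
2. If the measurements arrive one by one, how often is recovery gained and lost at a threshold, and in what pattern?

Both are answered below in the large system limit, for all densities and all $\lambda$. The risk of linear regression is known to be non-monotone in the sample size [10], but we know of no earlier treatment of these questions for exact recovery.

The main tool is a cavity argument, in the spirit of the leave-one-out analysis of El Karoui [11]. That analysis relies on smoothness and strong convexity, and (2) has neither. We use the sum of the corrupted rows as a Gaussian external field instead. No replica assumption is made.

## II. Problem Formulation and Methods

The entries of $x^0\in\mathbb R^N$ are IID and non-zero with probability $\rho_x\in(0,1)$. The noise values $w_1,w_2,\dots$ are IID and non-zero with probability $\rho_w\in(0,1)$. Non-zero values are centered Gaussian with fixed variances. The rows $a_1,a_2,\dots$ are IID $\mathcal N(0,I_N/N)$, and all these variables are independent.

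Fix $\lambda>0$. Put $R_M=1$ if $x^0$ is the unique solution of (2) for the first $M$ measurements, and $R_M=0$ otherwise. An index with $R_M\ne R_{M+1}$ is a *change*. It is a *relapse* if $R_M=1$.

Throughout, $Z$ is standard normal with density $\phi$ and tail function $Q$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ do not depend on $M$ or $N$.

### A. Cavity Method

Let $s=\operatorname{sgn}(x^0)$, let $\mathcal L$ be the subdifferential of $\|\cdot\|_1$ at $x^0$, and put

$$f(h)=\max_{l\in\mathcal L}l\cdot h=s\cdot h+\sum_{j:s_j=0}|h_j|.$$

Set $U_i=[-1,1]$ if $w_i=0$ (a *clean* row) and $U_i=\{1\}$ otherwise (a *corrupted* row). Multiply each corrupted row by $-\operatorname{sgn}(w_i)$, which preserves its law. The directional derivative of the objective at $x^0$ is then

$$D_M(h)=\lambda f(h)+\sum_{i\le M}\max_{u_i\in U_i}u_i\,a_i\cdot h. \tag{3}$$

The objective is convex and piecewise linear, so $R_M=1$ if and only if $D_M(h)>0$ for all $h\ne0$.

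We shall minimize $D_M$ over an affine slice and follow the minimum as rows are added. Its behavior at scale $N$ comes from Gordon's inequality [12], in the form of [13, Theorem 3].

**Gaussian comparison.** Let the matrix $W$ and the vectors $g,z$ have independent standard normal entries. Let $\mathcal X,\mathcal Y$ be compact and $\Xi$ continuous. For every real $b$,

$$\mathsf P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{y^{\mathsf T}Wx+\Xi(x,y)\}<b\Big)\le2\,\mathsf P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\|x\|\,g\cdot y+\|y\|\,z\cdot x+\Xi(x,y)\}\le b\Big). \tag{4}$$

The next section states the results, and Section IV proves them.

## III. Results and Discussion

Write $\delta_x$ and $\delta_w$ for the function

$$\tau\mapsto\rho(1+\tau^2)+(1-\rho)\mathsf E(|Z|-\tau)_+^2$$

with $\rho=\rho_x$ and $\rho=\rho_w$, respectively. Define

$$m(t)=(1-\rho_w)\frac{1-2Q(t)}t,\qquad q(t)=\rho_w+(1-\rho_w)\mathsf E\min\{Z^2/t^2,1\},$$

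$$\Delta(v)=v\,\delta_x(\lambda/\sqrt v),\qquad\Gamma(\alpha)=\max_{t>0}\Big\{\alpha m(t)-\sqrt{\Delta(\alpha q(t))}\Big\}. \tag{5}$$

The maximum is attained at a unique point $t(\alpha)$. The function $\Gamma$ is smooth, negative for small $\alpha$ and positive for large $\alpha$.

**Proposition 1.** *For $M/N$ in a compact subset of $(0,\infty)$,*

$$\mathsf P\big(R_M\ne\mathbb 1\{\Gamma(M/N)>0\}\big)\le Ce^{-cN\Gamma(M/N)^2}. \tag{6}$$

*If $M/N\to\alpha$ with $\Gamma(\alpha)<0$, then with probability tending to one every solution of (2) has $\|\hat x-x^0\|^2\ge cN$.*

This is essentially known [5], [6], and we prove it in the form needed here. With $t^{-2}$ and $\alpha q(t)$ as the two unknowns of [1, Proposition 1], the zeros of $\Gamma$ are exactly the solutions of the replica equations. The first question asks how many there are.

Let $t_0$ be the unique positive root of $\delta_w(t)=1$, and put

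$$\Psi(\tau)=\tau^2\delta_x(\tau),\qquad\kappa(\tau)=\frac{4\tau\phi(\tau)}{1+2\tau^2}-2Q(\tau),\qquad\rho_*=\frac{\kappa(\sqrt{3/2})}{1+\kappa(\sqrt{3/2})}\approx0.01003.$$

For $\rho_x\le\rho_*$, the equation $\kappa(\tau)=\rho_x/(1-\rho_x)$ has roots $\tau_+\le\sqrt{3/2}\le\tau_-$. They coincide only when $\rho_x=\rho_*$. Define

$$\lambda_\pm=2\sqrt{\Psi(\tau_\pm)}\,/\,t_0. \tag{7}$$

**Proposition 2.**

1. *If $\rho_x<\rho_*$, then $\lambda_-<\lambda_+$. For $\lambda_-<\lambda<\lambda_+$, the function $\Gamma$ has exactly three zeros $\alpha_1<\alpha_2<\alpha_3$, all simple. It is positive exactly on $(\alpha_1,\alpha_2)\cup(\alpha_3,\infty)$.*
2. *If $\rho_x\le\rho_*$ and $\lambda\in\{\lambda_-,\lambda_+\}$, then $\Gamma$ has exactly one multiple zero. Its order is two if $\rho_x<\rho_*$ and three if $\rho_x=\rho_*$.*
3. *In every other case $\Gamma$ has exactly one zero, and it is simple.*

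Thus the phase diagram of [1] is re-entrant for signal densities below about one percent. The constant $\rho_*$ is the same for every noise density, which only rescales the interval of $\lambda$.

For example, take $\rho_x=0.001$ and $\rho_w=0.1$. Numerical evaluation gives $\lambda_-\approx0.16$ and $\lambda_+\approx0.26$. At $\lambda=0.2$ the thresholds are approximately $0.014$, $0.082$ and $0.85$. The same program therefore recovers the signal exactly from $0.02N$ measurements, and has non-vanishing mean square error with $0.5N$. Taking $\lambda\propto\sqrt\alpha$, as in [5], removes this effect; see (12).

For the second question, define

$$\xi=\begin{cases}\big[Z^2-(|Z|-t)_+^2\big]/(2t)&\text{with probability }1-\rho_w,\\ Z-t/2&\text{with probability }\rho_w,\end{cases}\qquad\mu(t)=\mathsf E\xi=\frac{1-\delta_w(t)}{2t}, \tag{8}$$

where the choice of line is independent of $Z$. The first line is the Huber function that appears in the replica calculation of [1]. Let $(S_j)_{j\in\mathbb Z}$ be the two-sided random walk with $S_0=0$ and steps distributed as $\xi$.

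For a zero $\alpha_c$ of $\Gamma$, let $W_N=\{M:|M/N-\alpha_c|\le\epsilon_0\}$, where $\epsilon_0>0$ is fixed and sufficiently small. The *core* of $(R_M)_{M\in W_N}$ is the word left after deleting the initial and final constant runs. For instance, $\cdots0010010111\cdots$ has core $10010$, and a single change gives the empty core.

If $\Gamma'(\alpha_c)>0$, the admissible cores $\omega$ are the empty word and the words that start with 1 and end with 0. We extend them to $\bar\omega=\cdots00\,\omega\,11\cdots$, indexed by $\mathbb Z$. If $\Gamma'(\alpha_c)<0$, the symbols 0 and 1 are exchanged in this definition.

**Proposition 3.**

1. *Let $\alpha_c$ be a simple zero and $t=t(\alpha_c)$. Then $\mu=\mu(t)$ equals $\Gamma'(\alpha_c)$. The law of the core converges in total variation to*
$$\pi(\omega)=\frac1{|\mu|}\,\mathsf E\Big(\inf_{j:\bar\omega_j=1}S_j-\sup_{j:\bar\omega_j=0}S_j\Big)_+. \tag{9}$$
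*The expected numbers of changes and of relapses in $W_N$ converge, respectively, to*
$$\frac{\mathsf E|\xi|}{|\mu|}\qquad\text{and}\qquad\frac{\rho_w\,\mathsf E(t/2-Z)_+}{|\mu|}.$$
2. *Let $T_N$ be the total number of changes over all $M\ge1$. In cases 1 and 3 of Proposition 2, $\mathsf ET_N$ converges to the sum of $\mathsf E|\xi|/|\mu|$ over the zeros of $\Gamma$. In case 2, $\mathsf ET_N\asymp N^{1/4}$ if $\rho_x<\rho_*$, and $\mathsf ET_N\asymp N^{1/3}$ if $\rho_x=\rho_*$.*

The law (9) is the pattern in which the walk crosses a level chosen according to Lebesgue measure. Since $\xi$ has full support, every admissible core has positive probability.

The Gaussian bound (6) confines a simple transition to about $\sqrt N$ measurements. Proposition 3 shows that in a single realization all of its changes occur within $O_{\mathsf P}(1)$ consecutive measurements. At the threshold plotted in [1], with $\alpha=1/2$, $\rho_w=0.1$, $\lambda=1$ and $\rho_x\approx0.077$, the mean number of relapses is about $0.11$.

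Optimal tuning removes neither effect. Put $R_M^*=1$ if *some* $\lambda>0$, possibly depending on the data and on $x^0$, makes $x^0$ the unique solution. Let $\delta_x,\delta_w$ attain their minima $\psi_x,\psi_w$ at $\tau_x,t_w$, and set

$$\alpha^*=\frac{\psi_x}{1-\psi_w},\qquad\lambda^*=\frac{\tau_x\sqrt{\psi_x}}{t_w}.$$

The ratio $\alpha^*$ is the known optimal threshold [3]–[5], and $\lambda^*$ attains it.

**Proposition 4.**

1. *Part 1 of Proposition 3 holds for $(R^*_M)$ with $\alpha_c=\alpha^*$ and $t=t_w$. The expected number of changes outside $W_N$ tends to zero. In particular, the expected number of $M$ such that some $\lambda$ succeeds with $M$ measurements, but none succeeds with $M+1$, converges to*
$$\frac{2\rho_wt_w\,\mathsf E(t_w/2-Z)_+}{1-\psi_w}. \tag{10}$$
2. *For every $\rho_w$ and all sufficiently small $\rho_x$, program (2) with $\lambda=\lambda^*$ has three thresholds.*

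The limit (10) does not depend on the signal density. It is about $0.25$ for $\rho_w=0.1$ and $1.34$ for $\rho_w=0.5$. In the example after Proposition 2, $\lambda^*\approx0.22$ lies in the re-entrant interval.

## IV. Cavity Analysis

### A. The Zeros of Γ

Let $U$ be distributed as $U_1$ and independent of $Z$. Let $u_t$ be the point of $U$ nearest to $Z/t$. Then

$$m=\mathsf E[Zu_t],\qquad q=\mathsf Eu_t^2,\qquad\xi=\max_{u\in U}\{uZ-tu^2/2\}.$$

Hence $\mu=m-tq/2$. The envelope theorem gives $\mu'=-q/2$, so $m'=tq'/2$. Thus $\mu$ decreases from a positive value to $-\infty$, and $t_0$ is its only root.

Put $J=m/q$. Since $q'<0$ and $J'=-q'\mu/q^2$, the function $J$ increases up to $t_0$ and then decreases. Its maximum is $J(t_0)=t_0/2$.

Let $\Theta=\Delta'/\sqrt\Delta$, where $\Delta'(v)=\rho_x+2(1-\rho_x)Q(\lambda/\sqrt v)$. The $t$-derivative of the expression maximized in (5) is $\frac12\alpha q'\,[t-\Theta(\alpha q)]$. With $\beta=\sqrt{\alpha q(t)}$,

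$$\beta\,[t-\Theta(\alpha q)]=\sqrt{\alpha\,t^2q(t)}-\beta\Theta(\beta^2).$$

The first term has positive $t$-derivative and ranges over $(0,\infty)$. The second is the $\beta$-derivative of $\sqrt{\Delta(\beta^2)}$. This function is the $L^2$ norm of $\operatorname{dist}(\beta Z,\lambda\,\partial|x_1^0|)$, so it is convex in $\beta$. The second term is therefore positive and non-increasing in $t$.

It follows that the maximizer is the unique stationary point, that it is smooth in $\alpha$, and that

$$t=\Theta(\alpha q(t)),\qquad1-\alpha q'\Theta'>0,\qquad\Gamma'(\alpha)=\mu(t(\alpha)). \tag{11}$$

The signs of $\Gamma$ for small and large $\alpha$ follow from $\rho_x\lambda^2\le\Delta(v)\le v+\lambda^2$.

*Proof of Proposition 2.* We have $\Delta(v)/v^2=\Psi(\lambda/\sqrt v)/\lambda^2$. The expression maximized in (5) therefore has the sign of

$$\lambda^2J(t)^2-\Psi(\tau),\qquad\tau=\lambda/\sqrt{\alpha q(t)}. \tag{12}$$

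Direct differentiation gives

$$\Psi'(\tau)=2\tau(1+2\tau^2)\big[\rho_x-(1-\rho_x)\kappa(\tau)\big],\qquad\kappa'(\tau)=\frac{2\phi(\tau)(3-2\tau^2)}{(1+2\tau^2)^2}.$$

Also $\kappa(0)=-1$ and $\kappa(\infty)=0$. So $\Psi$ runs from $0$ to $\infty$, with three possible shapes:

- For $\rho_x>\rho_*$, $\Psi'$ is positive.
- For $\rho_x=\rho_*$, $\Psi'$ has one double zero.
- For $\rho_x<\rho_*$, $\Psi'$ has simple zeros at the local maximum $\tau_+$ and the local minimum $\tau_-$. In particular $\lambda_-<\lambda_+$.

*Multiple zeros.* At a zero of $\Gamma$, put $v=\alpha q$. Then $\sqrt{\Delta(v)}=\alpha m$, and (11) gives

$$\Gamma'(\alpha)=\frac{2\Delta(v)-v\Delta'(v)}{2\alpha^2m}.$$

This has the sign of $\Psi'(\tau)$. A multiple zero therefore requires $t=t_0$ and $\tau=\tau_\pm$. By (12), it requires $\lambda=\lambda_\pm$ and $\alpha=\alpha_\pm(\lambda)$, where

$$\alpha_\pm(\lambda)=\lambda^2/\big(\tau_\pm^2q(t_0)\big).$$

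Conversely, at these values $\sqrt{\Delta(v)}=vJ(t_0)$ and $v\Delta'=2\Delta$ for $v=\alpha q(t_0)$. Hence $\Theta(v)=2J(t_0)=t_0$. By uniqueness of the stationary point, $t(\alpha)=t_0$, and so $\Gamma=\Gamma'=0$.

To find the order, let $v(\alpha)=\alpha q(t(\alpha))$. By (11),

$$v'=\frac q{1-\alpha q'\Theta'}>0,\qquad\Gamma''=-\tfrac12\,q\,\Theta'(v)\,v'.$$

Write $\sqrt{\Delta(v)}=vF(v)$, where $F(v)=\sqrt{\Psi(\lambda/\sqrt v)}/\lambda$. Then $\Theta'=2(2F'+vF'')$. If $\Psi'$ has a zero of order $r\ge1$, then $\Theta'$ vanishes to order $r-1$ and $\Gamma$ to order $r+1$. This proves case 2.

*Counting simple zeros.* In the other cases all zeros are simple. The set $\{\Gamma>0\}$ is the image of

$$\Omega=\{(\tau,t):\Psi(\tau)<\lambda^2J(t)^2\}$$

under the continuous map $(\tau,t)\mapsto\lambda^2/(\tau^2q(t))$. For fixed $\tau$, the section of $\Omega$ is empty or an interval containing $t_0$. So $\Omega$ has as many components as $\{\tau:\Psi(\tau)<\lambda^2t_0^2/4\}$. This is one in case 3, which proves that case, and two in case 1.

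In case 1, the choice $t=t_0$ in (12) shows that $\Gamma(\alpha_-(\lambda))>0$. At $\lambda=\lambda_+$ we found $\Gamma(\alpha_+)=0$. By (12), this implies

$$\lambda_+^2J(t)^2\le\Psi\big(\tau_+\sqrt{q(t_0)/q(t)}\big)\quad\text{for all }t.$$

The inequality becomes strict when $\lambda_+$ is replaced by $\lambda<\lambda_+$. Hence $\Gamma(\alpha_+(\lambda))<0$. Since $\alpha_-(\lambda)<\alpha_+(\lambda)$, the set $\{\Gamma>0\}$ has exactly two components. ∎

### B. Estimates at Scale N

Let $G$ be the sum of the corrupted rows among the first $M$, and let $k$ be their number. Put

$$\operatorname{ov}(h)=-\frac{s\cdot h}N,\qquad\gamma=\gamma(\alpha)=\frac{\lambda\rho_x}{\sqrt{\Delta(\alpha q(t(\alpha)))}}\in(0,\sqrt{\rho_x}).$$

**Lemma 1.** *Let $\alpha=M/N$ and $\lambda$ stay in a compact subset of $(0,\infty)$, and write $t=t(\alpha)$, $\Gamma=\Gamma(\alpha)$. Given $\eta\in(0,1]$, $|\epsilon|\le1/2$ and $r\in[0,1]$, each of the following has probability at least $1-Ce^{-cN\eta^2}$.*

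*(a) $D_M(h)+\epsilon\,G\cdot h\ge N(\Gamma-t\alpha\rho_w\epsilon-C\epsilon^2-\eta)$ for all $\|h\|=\sqrt N$.*

*(b) $D_M(h)\ge N(\Gamma+cr^2-\eta)$ for all $\|h\|=\sqrt N$ with $|\operatorname{ov}(h)-\gamma|\ge r$.*

*(c) $D_M(h)\le N(\Gamma+\eta)$ for some $h$ in $B=\{h:\|h\|\le\sqrt N,\ \operatorname{ov}(h)\ge\gamma/2\}$.*

*Proof.* It suffices to treat small $\eta$ and to obtain $C\eta$ in place of $\eta$. We apply (4) conditionally on $s$ and $\mathcal U=\prod_{i\le M}U_i$.

Let $u^*$ be the point of $\mathcal U$ nearest to $g/t$, and put $\beta=\sqrt{\alpha q(t)}$. Let $-p$ be the point of $\beta z+\lambda\mathcal L$ nearest to the origin, and put $\hat p=\sqrt N\,p/\|p\|$. Then

$$\beta z\cdot h+\lambda f(h)\ge-p\cdot h,\quad\text{with equality at }h=\hat p. \tag{13}$$

Both projections act coordinatewise. The following are therefore averages of IID subexponential variables. By Bernstein's inequality, they hold within $O(\eta)$ with the required probability:

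$$\frac{g\cdot u^*}N\approx\alpha m,\qquad\frac{\|u^*\|^2}N\approx\beta^2,\qquad\frac{\|z\|^2}N\approx1,$$

$$\frac{\|p\|^2}N\approx\Delta(\beta^2),\qquad-\frac{z\cdot p}N\approx\beta\Delta'(\beta^2),\qquad-\frac{s\cdot p}N\approx\lambda\rho_x.$$

In particular $\operatorname{ov}(\hat p)\approx\gamma$, and $-z\cdot\hat p/N\approx\beta t$ by (11).

For $\|h\|=\sqrt N$, the comparison process for $D_M(h)$ is

$$\max_{u\in\mathcal U}\Big\{g\cdot u+\frac{\|u\|}{\sqrt N}\,z\cdot h\Big\}+\lambda f(h).$$

Choosing $u=u^*$ and using (13) bounds it below by

$$N\alpha m-p\cdot h-C\eta N\ \ge\ N\Gamma+\tfrac12\sqrt{\Delta(\beta^2)}\,\|h-\hat p\|^2-C'\eta N.$$

Since $|\operatorname{ov}(h)-\operatorname{ov}(\hat p)|\le\|h-\hat p\|/\sqrt N$, this gives (b).

For (a), keep $t$ and replace each $U_i=\{1\}$ by $\{1+\epsilon\}$. The mean of $g\cdot u^*$ is unchanged, while $\beta^2$ changes by $\alpha\rho_w(2\epsilon+\epsilon^2)$. Now expand $\sqrt\Delta$, whose derivative is $t/2$ by (11).

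For (c), the minimax theorem gives

$$-\min_BD_M=\min_{u\in\mathcal U}\max_{h\in B}\{-u^{\mathsf T}Ah-\lambda f(h)\}.$$

Apply (4) with $u$ as the minimizing variable, and choose $h=\hat p\in B$. Put $\beta_u=\|u\|/\sqrt N\le\sqrt\alpha$. After reversing the signs of $g$ and $z$, the comparison process is at least

$$-\beta_u\,z\cdot\hat p-\lambda f(\hat p)-g\cdot u.$$

By (13), the first two terms sum to at least $N[\sqrt{\Delta(\beta^2)}+t\beta(\beta_u-\beta)-C\eta]$. The projection inequality $(g-tu^*)\cdot(u-u^*)\le0$ gives

$$g\cdot u\le g\cdot u^*+t\|u^*\|(\|u\|-\|u^*\|)\le N[\alpha m+t\beta(\beta_u-\beta)+C\eta].$$

The terms in $\beta_u$ cancel, leaving the lower bound $-N(\Gamma+C\eta)$. ∎

*Proof of Proposition 1.* Use (a) with $\epsilon=0$ and (c), with $\eta$ proportional to $|\Gamma|$. This gives (6).

If $\Gamma(\alpha)<0$, take $h$ from (c), and let $\Phi$ be the objective in (2). With high probability $\|A\|\le C$. For fixed small $\epsilon>0$, at most $C\sqrt\epsilon N$ non-zero entries of $x^0$ and $w$ then change sign on moving to $x^0+\epsilon h$. Indeed, such an entry is either smaller than $\sqrt\epsilon$ or is paired with an entry of $h$ or $Ah$ larger than $\epsilon^{-1/2}$.

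By Cauchy–Schwarz,

$$\Phi(x^0+\epsilon h)-\Phi(x^0)\le\epsilon D_M(h)+C\epsilon^{5/4}N\le-cN.$$

Since $\Phi$ is $C\sqrt N$-Lipschitz, the error bound follows. ∎

The extreme values of $M$ contribute no changes in the limit. If $M<\|s\|^2$, then $A$ has a null vector supported on the support of $s$, so $R_M=0$.

If $M\ge C_1N$ with $C_1$ large, take $t=1$ in the definition of $u^*$. The comparison process is then at least $g\cdot u^*-\sqrt M\|z\|-\lambda N$, which gives $\mathsf P(R_M=0)\le Ce^{-cM}$. Together with (6), this shows that the expected number of changes outside the windows $W_N$ tends to zero.

### C. Adding Finitely Many Measurements

Fix a zero $\alpha_c$, simple or not, and write $t=t(\alpha_c)$ and $\gamma_c=\gamma(\alpha_c)$. From now on we condition on two events: $\|s\|^2\ge\rho_xN/2$, and at least $\rho_w\alpha_cN/2$ rows before $W_N$ are corrupted. This changes probabilities by at most $Ce^{-cN}$. Define

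$$H=\{h:\operatorname{ov}(h)=\gamma_c,\ \|h\|\le3\sqrt N\},\qquad V_M=\min_{h\in H}D_M(h).$$

The set $H$ is convex, compact and non-empty, and $\|h\|\ge\gamma_c\sqrt N$ on $H$.

**Lemma 2.** *For $M\in W_N$, we have $R_M=\mathbb 1\{V_M>0\}$ except with probability $Ce^{-cN}$. For $\eta\in(0,1]$,*

$$\mathsf P\big(|V_M|>3N(|\Gamma(M/N)|+\eta)\big)\le Ce^{-cN\eta^2}. \tag{14}$$

*If $M/N\to\alpha_c$, then the set $H_N=\{h\in H:D_M(h)\le V_M+N^{3/4}\}$ has diameter $o_{\mathsf P}(\sqrt N)$. Moreover, a minimizer $h_*$ satisfies, in probability,*

$$\|h_*\|/\sqrt N\to1,\qquad G\cdot h_*/k\to-t. \tag{15}$$

*Proof.* Choose $\epsilon_0$ so that $|\gamma-\gamma_c|\le\gamma_c/3$ and $|\Gamma|$ is sufficiently small on the window. By Lemma 1(b), $D_M$ is then positive on the part of the sphere $\|h\|=\sqrt N$ where $\operatorname{ov}(h)<\gamma_c/3$, except with probability $Ce^{-cN}$.

Any $h$ with $\|h\|\le\sqrt N$ and $\operatorname{ov}(h)\ge\gamma_c/3$ is moved into $H$ by a positive factor of at most 3. Homogeneity of $D_M$ gives the first claim. With Lemma 1(a) and (c), it also gives (14).

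Now let $M/N\to\alpha_c$, so that $V_M=o_{\mathsf P}(N)$. For $h\in H$, the vector $\sqrt Nh/\|h\|$ has overlap $\gamma_c\sqrt N/\|h\|$. Lemma 1(b) therefore forces $\|h\|/\sqrt N\to1$ in probability, uniformly on $H_N$. Since $H_N$ is convex, the parallelogram identity gives the diameter bound.

Finally, Lemma 1(a) at $h_*$ gives, for each fixed $\epsilon$,

$$\epsilon\,G\cdot h_*/N\ge-t\alpha_c\rho_w\epsilon-C\epsilon^2-o_{\mathsf P}(1).$$

Let $\epsilon\to0$ through both signs, and use $k/N\to\alpha_c\rho_w$. ∎

The next lemma turns this coarse stability into an expansion with error $o(1)$. Its first inequality is the Maurey–Pisier argument [14]. The second is related to the second-order Stein formula of Bellec and Zhang [15].

**Lemma 3.** *Let $F$ be Lipschitz on $\mathbb R^N$, and let $g,g'$ be independent standard normal vectors. Put $g_\theta=g\cos\theta+g'\sin\theta$ for $0\le\theta\le\pi/2$. Then*

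$$\mathsf E[F(g_\theta)-F(g)]^2\le\theta^2\,\mathsf E\|\nabla F(g)\|^2,$$

*and*

$$\mathsf E\big[F(g_\theta)-F(g)-\sin\theta\;g'\cdot\nabla F(g)\big]^2\le(\theta^2-\sin^2\theta)\,\mathsf E\|\nabla F(g)\|^2+\sin^2\theta\;\mathsf E\|\nabla F(g_\theta)-\nabla F(g)\|^2.$$

*Proof.* Write $F(g_\theta)-F(g)=\int_0^\theta\nabla F(g_\vartheta)\cdot\dot g_\vartheta\,d\vartheta$. The vectors $g_\vartheta$ and $\dot g_\vartheta$ are independent and standard normal, so Cauchy–Schwarz gives the first bound. Integration by parts in $g'$ gives

$$\mathsf E\big[(F(g_\theta)-F(g))\,g'\cdot\nabla F(g)\big]=\sin\theta\;\mathsf E\big[\nabla F(g_\theta)\cdot\nabla F(g)\big].$$

Expanding the square and using the first bound gives the second. ∎

**Lemma 4.** *Fix $n$ and put $X_j=V_{M+j}-V_M$ for $0\le j\le n$. Then $\mathsf EX_j^2\le C$ uniformly on $W_N$. If $M/N\to\alpha_c$, there is a copy $(S_j)_{0\le j\le n}$ of the random walk, independent of $x^0$ and the first $M$ measurements, such that $\mathsf E|X_j-S_j|\to0$.*

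*Proof.* Define

$$\mathcal V(b)=\min_{h\in H}\{D_M(h)-G\cdot h+b\cdot h\}.$$

This function depends only on $s$ and the clean rows. It is concave and $3\sqrt N$-Lipschitz. For almost every $b$, its gradient is the unique minimizer $h(b)$. We have $V_M=\mathcal V(G)$ and $h_*=h(G)$. By the minimax theorem,

$$V_{M+j}=\max_{u\in U_{M+1}\times\dots\times U_{M+j}}\mathcal V(G+b_u),\qquad b_u=\sum_{i\le j}u_i\,a_{M+i}. \tag{16}$$

Fix a non-zero $u\in\mathbb R^j$. Condition on $s$, the sets $U_i$ and the clean rows among the first $M$. Then

$$G=\sqrt{k/N}\,g,\qquad b_u=\|u\|\,g'/\sqrt N,$$

with $g,g'$ as in Lemma 3. Choose $\tan\theta=\|u\|/\sqrt k$, so that

$$G':=(G+b_u)\cos\theta=\sqrt{k/N}\,g_\theta.$$

We apply Lemma 3 to $F(g)=\mathcal V(\sqrt{k/N}\,g)$.

*Second moments.* The first bound of Lemma 3 gives $\mathsf E[\mathcal V(G')-\mathcal V(G)]^2\le9\|u\|^2$. The vector $d=G+b_u-G'=(1-\cos\theta)(G+b_u)$ satisfies $\mathsf E\|d\|^2=O(1/N)$, because $k\ge cN$. So $\mathcal V(G+b_u)-\mathcal V(G)$ is bounded in $L^2$.

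Taking $u=(1,\dots,1)$ in (16) bounds $X_j$ from below. Evaluating $D_{M+j}$ at $h_*$ gives $X_j\le\sum_{i\le j}|a_{M+i}\cdot h_*|$. This proves the first claim.

*Expansion.* Let $M/N\to\alpha_c$. Both $G'$ and $G+b_u$ are within $O_{\mathsf P}(1)$ of $G$, so they change the objective on $H$ by $O_{\mathsf P}(\sqrt N)$. Their minimizers thus lie in $H_N$ with probability tending to one. By Lemma 2, they are within $o_{\mathsf P}(\sqrt N)$ of $h_*$.

The second bound of Lemma 3 and bounded convergence now give

$$\mathsf E\big[\mathcal V(G')-\mathcal V(G)-\cos\theta\;b_u\cdot h_*\big]^2\le\frac CN+\frac{\|u\|^2}N\,\mathsf E\|h(G')-h_*\|^2\to0.$$

By concavity, $\mathcal V(G+b_u)-\mathcal V(G')$ lies between $d\cdot h(G+b_u)$ and $d\cdot h(G')$. Since $\|d\|=O_{\mathsf P}(N^{-1/2})$, it equals

$$d\cdot h_*+o_{\mathsf P}(1)=\frac{\|u\|^2}{2k}\,G\cdot h_*+o_{\mathsf P}(1)=-\frac t2\|u\|^2+o_{\mathsf P}(1),$$

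where the last step uses (15).

Put $Z_i=\sqrt N\,a_{M+i}\cdot h_*/\|h_*\|$. These variables are IID standard normal. They are independent of $x^0$, the first $M$ measurements and all the sets $U_i$. We have shown that, for each fixed $u$,

$$\mathcal V(G+b_u)-V_M-\sum_{i\le j}u_iZ_i\to-\frac t2\|u\|^2\quad\text{in probability}.$$

The left side is concave in $u$. For concave functions, pointwise convergence in probability implies uniform convergence in probability on compact sets [16]. So (16) yields

$$X_j=\sum_{i\le j}\max_{u_i\in U_{M+i}}\{u_iZ_i-tu_i^2/2\}+o_{\mathsf P}(1).$$

The sum is the required $S_j$. The $L^2$ bound upgrades the error to $L^1$. ∎

### D. Counting the Changes

The component of $G$ along $s$ supplies a random level for the walk. On $H$, it contributes to $D_M,\dots,D_{M+n}$ the same constant

$$\zeta=-\gamma_cN\,\frac{G\cdot s}{\|s\|^2}.$$

Given $s$ and the sets $U_i$, this constant is centered Gaussian with variance $\sigma^2=\gamma_c^2Nk/\|s\|^2\asymp N$. It is conditionally independent of the pair formed by $\tilde V=V_M-\zeta$ and $X=(X_j)$. Its density $\phi_\sigma$ is bounded by $CN^{-1/2}$ and has Lipschitz constant at most $C/N$.

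For a non-constant word $\omega=(\omega_0,\dots,\omega_n)$, put

$$\ell_\omega(X)=\Big(\min_{j:\omega_j=1}X_j-\max_{j:\omega_j=0}X_j\Big)_+,\qquad I(\omega)=\mathsf E\,\ell_\omega(S).$$

The signs of $V_M,\dots,V_{M+n}$ spell $\omega$ exactly when $\zeta$ lies in a certain interval of length $\ell_\omega(X)$. This interval lies within $\max_j|X_j|$ of $-\tilde V$. Integrating over $\zeta$, the probability is

$$\mathsf E[\phi_\sigma(\tilde V)\,\ell_\omega(X)]+O(1/N).$$

The function $\ell_\omega$ is Lipschitz, and the walk in Lemma 4 is independent of $(\sigma,\tilde V)$. Therefore, uniformly on any range where $M/N\to\alpha_c$,

$$\mathsf P\big((R_M,\dots,R_{M+n})=\omega\big)=c_M\,I(\omega)+o(N^{-1/2}),\qquad c_M=\mathsf E\,\phi_\sigma(\tilde V). \tag{17}$$

The factor $c_M$ does not depend on $\omega$.

We also need a bound on the whole window:

$$\mathsf P(R_M\ne R_{M+1})\le CN^{-1/2}e^{-cN\Gamma(M/N)^2}. \tag{18}$$

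To prove it, let $\mathsf P'$ denote probability over $\zeta$ alone. A sign change requires $\zeta$ to lie in the interval $\mathcal I$ with endpoints $-\tilde V$ and $-\tilde V-X_1$. The elementary bound $\phi(y)^2\le CQ(|y|)$ gives

$$\sigma^2\max_{\mathcal I}\phi_\sigma^2\le C\min\big\{\mathsf P'(\max(V_M,V_{M+1})>0),\ \mathsf P'(\min(V_M,V_{M+1})\le0)\big\}.$$

By (6), Lemma 2 and smoothness of $\Gamma$, the expectation of the right side is at most $Ce^{-cN\Gamma(M/N)^2}$. Cauchy–Schwarz applied to $\mathsf E[|X_1|\max_{\mathcal I}\phi_\sigma]$ proves (18). The errors $Ce^{-cN}$ are absorbed because $\Gamma$ is bounded on the window.

*Proof of Proposition 3.* Let $\alpha_c$ be simple. The identity $\mu=\Gamma'(\alpha_c)$ is in (11).

*Expected counts.* Let $E_N(\omega)$ be the expected number of occurrences in $W_N$ of a fixed non-constant word. By (18), indices with $|M-\alpha_cN|>K\sqrt N$ contribute $O(e^{-cK^2})$. By (17),

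$$E_N(\omega)=I(\omega)\sum_{|M-\alpha_cN|\le K\sqrt N}c_M+o(1)+O(e^{-cK^2}).$$

The difference $E_N(01)-E_N(10)$ telescopes, and by (6) it tends to $\operatorname{sgn}\mu$. On the other hand,

$$I(01)-I(10)=\mathsf E\xi_+-\mathsf E\xi_-=\mu.$$

This identifies the sum of the $c_M$. Letting $N\to\infty$ and then $K\to\infty$ gives

$$E_N(\omega)\to I(\omega)/|\mu|. \tag{19}$$

Since $\mathsf E\xi_-=\rho_w\mathsf E(t/2-Z)_+$, the two limits of expectations follow.

*Law of the core.* Assume $\mu>0$. The other case follows by exchanging 0 with 1 and $S$ with $-S$. Write $0^n$ and $1^n$ for runs of length $n$. We have

$$I(0^n1)=\mathsf E\max_{0\le j\le n}S_j-\mathsf E\max_{0\le j<n}S_j.$$

This sequence decreases, and its Cesàro means tend to $\mu$ by the law of large numbers. So $I(0^n1)\downarrow\mu$. Time reversal gives $I(01^n)\downarrow\mu$.

For an admissible core $\omega$, let $Y,Y',Y_\omega$ count the occurrences of $0^n1$, $01^n$ and $0^n\omega1^n$. Except with exponentially small probability, the window starts with $n$ zeros and ends with $n$ ones. On that event,

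$$0\le Y_\omega-\mathbb 1\{\text{core}=\omega\}\le(Y-1)+(Y'-1).$$

Indeed, an occurrence that is not the core either begins with an occurrence of $0^n1$ other than the first, or ends with an occurrence of $01^n$ other than the last.

By (19), the expectation of the right side vanishes as $N\to\infty$ and then $n\to\infty$. Monotone convergence gives $I(0^n\omega1^n)/\mu\to\pi(\omega)$. Hence $\mathsf P(\text{core}=\omega)\to\pi(\omega)$.

Now index each $\bar\omega$ so that its first 1 is at $j=1$. Partitioning the levels in $[\sup_{j\le0}S_j,S_1)$ by their crossing pattern gives

$$\sum_\omega\pi(\omega)=\frac1\mu\,\mathsf E\Big(S_1-\sup_{j\le0}S_j\Big)_+=1.$$

Scheffé's lemma yields convergence in total variation. Summing the expected counts over the windows proves part 2 when all zeros are simple.

*Multiple zeros.* Let $\alpha_c$ have order $r\in\{2,3\}$. Summing (18) bounds the expected number of changes in $W_N$ by $CN^{1/2-1/(2r)}$.

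For the lower bound, take $|M/N-\alpha_c|\le N^{-1/(2r)}$, so that $|\Gamma(M/N)|\le CN^{-1/2}$. Apply (14) with $\eta$ a large multiple of $N^{-1/2}$. Since $\sigma\asymp\sqrt N$, we get $|\tilde V|\le C\sqrt N$ with probability at least $1/2$. Thus $c_M\ge cN^{-1/2}$.

By (17), each of these $\asymp N^{1-1/(2r)}$ indices is a change with probability at least $cN^{-1/2}$. This gives the orders $N^{1/4}$ and $N^{1/3}$. ∎

### E. Optimal Tuning

*Proof of Proposition 4.* Given $\alpha$, choose $t$ with $\alpha t^2q(t)=\psi_x$, and put $\lambda(\alpha)=\tau_x\sqrt{\alpha q(t)}$. We use the identity

$$\delta(\tau)-\tfrac12\tau\delta'(\tau)=\rho+2(1-\rho)Q(\tau),$$

valid for both $\delta_x$ and $\delta_w$.

At $v=\alpha q(t)$ it gives $\Delta=v\psi_x$ and $\Delta'=\psi_x$. Hence $\Theta(v)=t$, and this $t$ is the maximizer in (5) for $\lambda(\alpha)$. With (8), the same identity shows that the maximum is

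$$\Gamma^*(\alpha)=\alpha(m-tq)=-\tfrac12\alpha\,\delta_w'(t).$$

Here $dt/d\alpha<0$ and $\delta_w''>0$. So $\Gamma^*$ has a single zero, at $t=t_w$, and crosses it with positive slope. At that point $t_w^2q=t_wm=1-\psi_w$. The zero is therefore $\alpha^*$, with $\lambda(\alpha^*)=\lambda^*$ and $\mu(t_w)>0$.

*Reduction to a cone.* Let $D_M^0=D_M-\lambda f$ and $\mathcal C=\{f\le0\}$. If $R_M^*=1$, then $D_M^0>0$ on $\mathcal C\setminus\{0\}$. The converse holds almost surely when there are at least $\|s\|^2$ clean rows. Near $\alpha^*$ this condition fails with exponentially small probability, since $\alpha^*(1-\rho_w)>\rho_x$.

To prove the converse, suppose that unit vectors $h_i$ and weights $\theta_i>0$ satisfy

$$\sum_i\theta_iD_M^0(h_i)\le0,\qquad\sum_i\theta_if(h_i)\le0.$$

Sublinearity forces $\sum_i\theta_ih_i=0$. It then gives $D_M^0(h_1)+D_M^0(-h_1)\le0$ and $f(h_1)+f(-h_1)\le0$. So $h_1$ is supported on the support of $s$ and is orthogonal to every clean row, which is almost surely impossible.

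The compact convex hull of $\{(D_M^0(h),f(h)):\|h\|=1\}$ therefore misses $(-\infty,0]^2$. Strict separation, followed by a small perturbation of the coefficients, gives $\lambda>0$ with $D_M^0+\lambda f>0$ on the sphere.

*Part 1.* Lemma 1 holds for $D_M^0$ on $\mathcal C$, with $\Gamma^*$ in place of $\Gamma$. Parts (a) and (b) follow because $D_M^0\ge D_M$ on $\mathcal C$, where $D_M$ is taken with $\lambda=\lambda(\alpha)$.

For (c), equality in (13) gives

$$\lambda f(\hat p)/N=\beta^2t-\sqrt{\Delta(\beta^2)}+O(\eta)=O(\eta).$$

Since $f(h-\epsilon s)=f(h)-\epsilon\|s\|^2$, the vector $\hat p-C\eta s$, rescaled to norm $\sqrt N$, lies in $B\cap\mathcal C$. Using it in place of $\hat p$, and dropping the term $\lambda f$, changes the comparison process by $O(\eta N)$.

Sections IV-C and IV-D now apply with $D_M^0$ and the slice $H\cap\mathcal C$. This slice is convex and compact, depends only on $s$, and contains a negative multiple of $s$.

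Below the window, (c) shows that every $\lambda$ fails with exponentially high probability. Above it, $\lambda(\alpha)$ succeeds by (6). The extreme values of $M$ are treated as in Section IV-B. This proves part 1, and (8) gives (10).

*Part 2.* Let $\rho_x<\rho_*$, and note that $\lambda^*=\sqrt{\Psi(\tau_x)}/t_w$. Since $\Psi'>0$ on $[\tau_x,\infty)$, we have $\tau_x>\tau_-$ and $\Psi(\tau_x)>\Psi(\tau_-)$. Also $t_w=J(t_w)\le t_0/2$. Hence $\lambda^*>\lambda_-$.

As $\rho_x\to0$, evaluating $\delta_x$ at $\sqrt{2\ln(1/\rho_x)}$ gives $\psi_x=O(\rho_x\ln(1/\rho_x))$. Moreover $\tau_x^2\le\psi_x/\rho_x$. So $\Psi(\tau_x)\to0$, and $\lambda^*\to0$. Meanwhile $\Psi(\tau_+)\ge\Psi(1)$ stays bounded away from zero. Thus $\lambda_-<\lambda^*<\lambda_+$ for small $\rho_x$, and Proposition 2 applies. ∎
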